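\documentclass[11pt,onecolumn]{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemmaappendix}{Lemma}
\renewcommand{\thelemmaappendix}{A.\arabic{lemmaappendix}}

\newcommand{\real}{\mathbb{R}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{Unequal link reliabilities can make push-sum\\ exponentially slow on a fixed undirected graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the push-sum algorithm on a network of $n$ nodes in which each link is available with its own time-invariant probability, independently across time steps and pairs of nodes, and each node splits its mass evenly over its available links. The convergence rate obtained for this model by Rezaienia, Gharesifard, Linder, and Touri is doubly exponentially small in $n$. We show that the true rate can be exponentially small even on an undirected graph of maximum degree three, with symmetric link probabilities that differ by an arbitrarily small constant. More generally, consider irreducible balanced probability matrices with nonzero entries in $[\eps,1]$, where $0<\eps<1$, and with expected out-degrees at least $D$, where $1\leq D\leq n/10$. We prove that the worst almost sure rate in this class is $\exp(-\Theta((1-\eps)n/D^2))$, up to factors polynomial in $n$ and $1/\eps$. For fixed $\eps$, the worst rate is therefore inverse polynomial if and only if $D=\Omega(\sqrt{n/\ln n})$.
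\end{abstract}

\section{Introduction}\label{sec:intro}
The push-sum algorithm~\cite{KDG} lets the agents of a network compute the average of their initial values without doubly stochastic weights. Each agent divides two quantities evenly among its current out-neighbors and uses their ratio as its estimate. Because the rule adapts itself to the links that happen to be available, it is widely used for averaging and optimization on changing networks~\cite{BBTTV,NO}.

Rezaienia, Gharesifard, Linder, and Touri~\cite{RGLT} analyzed push-sum when links appear independently according to a $B$-irreducible sequence of probability matrices whose nonzero entries are at least $\eps$. They proved that the expected logarithm of the error is at most $c_0-c_1t$. For fixed $\eps<1$, their rate $c_1$ is doubly exponentially small in the number $n$ of nodes. For stationary sequences, the almost sure rate has since been described by a gap between Lyapunov exponents~\cite{GG}, and it can be bounded for a given network by computable spectral quantities~\cite{ICH,G22,GK23,GK26}. These results leave open how the worst-case rate scales with $n$ on natural classes of networks.

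Two causes of exponentially slow averaging are well known. The first is imbalance, since a fixed directed graph can carry a drift. The second is a deliberately scheduled change of topology, which is harmful even if every graph is undirected~\cite{AKL,OT,SZ,SS}. In contrast, the equal-neighbor rule mixes in polynomial time on a fixed undirected graph~\cite{LO}, and on $B$-connected undirected sequences with constant degrees~\cite{OT}. If all edges of a fixed graph fail independently with the same fixed probability, the walk along available edges has polynomial cover time~\cite{LMS}. One might thus expect the rate of~\cite{RGLT} to improve to an inverse polynomial when the probability matrix is symmetric and constant in time. In that case no link has a preferred direction, nothing is scheduled, and all expected degrees are constant.

We show that this is false. For every $\delta\in(0,1)$ there are undirected graphs of maximum degree three, whose links have probability $1$ or $1-\delta$, on which the rate is at most $3\ln(n)\exp(-\delta n/90)$. On the same graphs the rate is inverse polynomial if all links have probability $1$, and also if all have probability $1-\delta$. We then determine the size of this effect. Suppose that the probability matrix is time-invariant, irreducible, and balanced, that the probabilities of the links leaving any one node differ by at most $\delta$, and that expected out-degrees are at least $D\leq n/10$. Then the worst rate is $\exp(-\Theta(\delta n/D^2))$, up to factors polynomial in $n$ and $1/\eps$. The constants hidden in $\Theta$ are absolute, but differ between our two bounds. To our knowledge, neither the slowdown nor the resulting degree threshold of order $\sqrt{n/\ln n}$ was known.

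The example rests on the observation that an unreliable link between nodes of different degrees pumps mass toward the node of smaller degree. That a random mixture of unbiased dynamics can have a drift is familiar from Parrondo's paradox~\cite{HA}, and joining two mirror-image traps is a standard device~\cite{OT,SZ}. A slow mean dynamics does not by itself limit the almost sure rate, because the mean may be carried by rare sample paths. We therefore design the network so that every realization has a Siegmund dual~\cite{Siegmund}. For the converse, the main step is a perturbation bound for stationary vectors of nearly balanced chains, which gains a factor of order $D$ in the exponent over the general entrywise bound of~\cite{OCinneide}; see also~\cite{TVW}.

Section~\ref{sec:prelim} fixes notation and the random graph model, and Section~\ref{sec:statement} states the problem. Section~\ref{sec:slow} constructs the slow networks. Section~\ref{sec:mean} bounds the stationary vector of the mean update matrix, and Section~\ref{sec:rate} derives the matching rate and the threshold. Section~\ref{sec:conclusion} concludes, and three auxiliary lemmas are collected in the Appendix.

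\section{Mathematical Preliminaries}\label{sec:prelim}
Throughout, $n\geq2$ and $[n]=\{1,\ldots,n\}$. We write $e_i$ for the $i$th unit vector, $\ones$ for the all-ones vector, and $A'$ for the transpose of $A$. The smallest and largest entries of a vector $u$ are $u_{\min}$ and $u_{\max}$. The norm $\|A\|_\infty$ of a matrix is its largest absolute row sum. For a matrix sequence we put $A(t:s)=A(t)\cdots A(s)$, with $A(s-1:s)=I$. We use the convention $\ln 0=-\infty$.

\subsection{Graph theory}
A \emph{probability matrix} is a matrix $P\in[0,1]^{n\times n}$ with unit diagonal. Its graph has an \emph{edge} $j\to i$ whenever $i\neq j$ and $P_{ij}>0$; self-loops are not counted as edges. The matrix is \emph{irreducible} if this graph is strongly connected, and \emph{balanced} if $P\ones=P'\ones$. A symmetric $P$ is balanced, and we regard its graph as undirected. The \emph{expected out-degree} of node $j$, including its self-loop, is $d_j=\sum_iP_{ij}$.

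An assignment of weights to the edges is a \emph{circulation} if the total weight entering each node equals the total weight leaving it. The same equality then holds for every set of nodes. Thus $P$ is balanced exactly when the weights $P_{ij}$ form a circulation.

\subsection{Sequences of random stochastic matrices}
Given a probability matrix $P$, let $\{R(t)\}_{t\geq0}$ be i.i.d.\ matrices with entries in $\{0,1\}$ and $\Ex[R(t)]=P$, such that the pairs $(R_{ij}(t),R_{ji}(t))$, $i<j$, are independent. Define the column-stochastic matrices
\begin{equation}\label{eqn:W}
W_{ij}(t)=\frac{R_{ij}(t)}{\sum_{k=1}^nR_{kj}(t)},\qquad Q=\Ex[W(t)].
\end{equation}
All our results hold for every joint law of the two entries within a pair. If these entries are independent, we obtain the model of~\cite[Section~7]{RGLT} with a constant probability matrix and, for irreducible $P$, with $B=1$. If $P$ is symmetric and $R_{ij}(t)=R_{ji}(t)$, every realized graph is undirected. In all cases, the entries of a single column of $R(t)$ are independent, the diagonal of $W(t)$ is positive, and every positive entry of $W(t)$ is at least $1/n$.

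\section{Problem Statement}\label{sec:statement}
Node $i$ holds a number $x_i(0)$ and seeks the average $\bar x=\frac1n\sum_jx_j(0)$. The push-sum algorithm starts from $y(0)=\ones$ and computes
\begin{equation}\label{eqn:pushsum}
x(t+1)=W(t)x(t),\qquad y(t+1)=W(t)y(t),\qquad z_i(t)=\frac{x_i(t)}{y_i(t)}.
\end{equation}
As in~\cite{RGLT}, a sender knows its current out-degree, so the sums of the entries of $x(t)$ and of $y(t)$ are conserved.

\begin{definition}[Almost Sure Rate]
The \emph{rate} $\gamma(P)$ is the supremum of the numbers $\gamma$ such that, for all $x(0)\in\real^n$ and $i\in[n]$,
\[
\limsup_{t\to\infty}\frac1t\ln|z_i(t)-\bar x|\leq-\gamma\quad\text{almost surely.}
\]
\end{definition}
The notation suppresses the joint laws within pairs, on which none of our bounds depends. We consider the following class, with parameters $\eps\in(0,1]$, $\delta\in[0,1)$, and $D\geq1$.

\begin{assumption}\label{assum:P}
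The probability matrix $P$ is irreducible and balanced. Its nonzero entries are at least $\eps$, and $d_j\geq D$ for all $j\in[n]$. Any two edges $j\to i$ and $j\to k$ leaving the same node satisfy $|P_{ij}-P_{kj}|\leq\delta$.
\end{assumption}
The conditions involving $D$ and $\delta$ hold automatically for $D=1$ and $\delta=1-\eps$. For independent links, \cite[Theorem~2]{RGLT} gives a constant $c_0$ such that, for all large $t$,
\begin{equation}\label{eqn:source}
\Ex[\ln|z_i(t+1)-\bar x|]\leq c_0-c_1t,\qquad c_1=-\frac{p}{2n}\ln\left(1-n^{-4n/p}\right),\quad p=\eps^{2(n-1)}.
\end{equation}
We ask how far $c_1$ can be raised under Assumption~\ref{assum:P}, and how small $\gamma(P)$ can be.

\section{Slow Symmetric Networks}\label{sec:slow}
Our first result limits every bound of the form~\eqref{eqn:source}, whatever the value of $c_0$.

\begin{theorem}\label{thm:slow}
Let $\delta\in(0,1)$, $D\geq1$, and $n\geq10D$, and put
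\[
\gamma^+=3\ln(n)\exp\left(-\frac{\delta n}{90D^2}\right).
\]
There is a symmetric probability matrix $P$ with entries in $\{0,1-\delta,1\}$, satisfying Assumption~\ref{assum:P} with $\eps=1-\delta$, for which the algorithm~\eqref{eqn:pushsum} started from $x(0)=e_1-e_n$ has the following properties:
\begin{enumerate}[(i)]
\item $\Ex[\ln|z_1(t)-\bar x|]\geq-\ln n-\gamma^+t$ for all $t\geq0$;
\item $\Pr\left(|z_1(t)-\bar x|\geq\frac1{3n}\right)\geq1-\gamma^+t$ for all $t\geq0$;
\item $\liminf_{t\to\infty}\frac1t\ln|z_1(t)-\bar x|\geq-\gamma^+$ almost surely, and hence $\gamma(P)\leq\gamma^+$.
\end{enumerate}
If $D\leq2$ and $n$ is a multiple of $10$, the graph of $P$ has maximum degree three.
\end{theorem}

We first describe the network. Let
\[
k=\max\{1,\lceil D\rceil-1\},\qquad L=\left\lfloor\frac{n}{6k+4}\right\rfloor,\qquad N=8L,\qquad c=4L.
\]
Then $k\leq D\leq k+1$ and $L\geq1$. Partition the nodes into groups $1,\ldots,N$ with sizes
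\[
(s_1,\ldots,s_N)=(\underbrace{1,2k,k,1,\ \ldots,\ 1,2k,k,1}_{L\text{ blocks}},\ \underbrace{1,k,2k,1,\ \ldots,\ 1,k,2k,1}_{L\text{ blocks}}),
\]
except that the $n-(6k+4)L$ remaining nodes are added to group $N-1$, which increases $s_{N-1}$ accordingly. Node $1$ forms group $1$ and node $n$ forms group $N$. Two nodes are linked in both directions if they lie in the same group or in consecutive groups. For $1\leq l\leq2L-1$ with $l\neq L$, the link between the one-node groups $4l$ and $4l+1$ is called a \emph{bridge} and has probability $1-\delta$ in each direction. All other links have probability $1$.

Every node has at least $k$ links of probability $1$, so $d_j\geq k+1\geq D$ and Assumption~\ref{assum:P} holds. If $D\leq2$ and $10$ divides $n$, then $k=1$, no nodes remain, and each node has at most three neighbors.

Only one-node groups are incident to bridges. Hence, at time $t$, all nodes in group $g$ send the same fraction $a_g(t)$ of their mass to group $g+1$, and the same fraction $b_g(t)$ to group $g-1$. Let $F_g(t)$ be the sum of $x_j(t)$ over the nodes of the first $g$ groups, and let $F(t)=(F_1(t),\ldots,F_{N-1}(t))'$. For $x(0)=e_1-e_n$ we have $\bar x=0$, $F(0)=\ones$, and $F_0(t)=F_N(t)=0$. The proof of Theorem~\ref{thm:slow} uses three lemmas about these quantities.

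\begin{lemma}\label{lem:order}
On every sample path, $z_1(t)\geq F_g(t)/n$ for all $g$ and $t$.
\end{lemma}
\begin{proof}
Nodes in one group have the same initial state and, counting self-loops, the same in-neighbors at all times. They therefore share a ratio $\zeta_g(t)$. We show by induction that $\zeta_g(t)$ is non-increasing in $g$. This holds at $t=0$.

Let $I_g$ be the set of groups from which group $g$ receives at time $t$, so that $g\in I_g\subseteq\{g-1,g,g+1\}$. Give group $h$ the positive weight $\sum_jW_{jj}(t)y_j(t)$, where $j$ ranges over that group. For a set $I$ of groups, let $\langle I\rangle$ be the weighted mean of $\zeta_h(t)$ over $h\in I$. Then $\zeta_g(t+1)=\langle I_g\rangle$. With $H=\{g,g+1\}$, the induction hypothesis gives
\[
\langle I_g\rangle\geq\langle I_g\cap H\rangle\geq\langle H\rangle\geq\langle I_{g+1}\cap H\rangle\geq\langle I_{g+1}\rangle,
\]
which completes the induction. Thus $z_1(t)=\max_jz_j(t)$, and this maximum is nonnegative because $\sum_jy_j(t)z_j(t)=0$. Since $F_g(t)$ is a partial sum of the terms $y_j(t)z_j(t)$ and $\sum_jy_j(t)=n$, the claim follows.
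\end{proof}

The next lemma is a pathwise form of Siegmund duality~\cite{Siegmund}.

\begin{lemma}\label{lem:dual}
We have $F(t)=M(t-1:0)\ones$, where the $M(t)$ are the i.i.d.\ tridiagonal matrices of order $N-1$ with entries
\[
M_{g,g-1}(t)=a_g(t),\qquad M_{gg}(t)=1-a_g(t)-b_{g+1}(t),\qquad M_{g,g+1}(t)=b_{g+1}(t).
\]
These matrices are nonnegative, and $M_{gg}(t)\geq n^{-2}$ for $g\in\{1,N-1\}$.
\end{lemma}
\begin{proof}
Group $g$ holds mass $F_g-F_{g-1}$. Accounting for the exchange between groups $g$ and $g+1$ gives
\[
F_g(t+1)=F_g(t)-a_g(t)\bigl(F_g(t)-F_{g-1}(t)\bigr)+b_{g+1}(t)\bigl(F_{g+1}(t)-F_g(t)\bigr),
\]
that is, $F(t+1)=M(t)F(t)$. Nonnegativity follows from
\[
a_g(t)\leq\frac{s_{g+1}}{s_g+s_{g+1}},\qquad b_{g+1}(t)\leq\frac{s_g}{s_g+s_{g+1}}.
\]
Finally, $M_{11}(t)=\frac1{1+s_2}-\frac1{1+s_2+s_3}\geq n^{-2}$, and the same computation applies at the other end.
\end{proof}

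Only the first and last rows of $M(t)$ sum to less than one. Let $\widetilde M(t)$ be the row-stochastic matrix obtained by adding the two deficits to the corresponding diagonal entries, and let $\overline M=\Ex[\widetilde M(t)]$.

\begin{lemma}\label{lem:drift}
For all $s\geq0$,
\[
[\overline M^{\,s}]_{c,1}+[\overline M^{\,s}]_{c,N-1}\leq\frac32\exp\left(-\frac{\delta n}{90D^2}\right).
\]
\end{lemma}
\begin{proof}
Let $\bar a_g=\Ex[a_g(t)]$ and $\bar b_g=\Ex[b_g(t)]$. The birth-and-death matrix $\overline M$ has a positive reversible measure $\nu$ determined by $\nu_g/\nu_{g-1}=\bar b_g/\bar a_g$ for $2\leq g\leq N-1$. Since $\nu$ is invariant, $[\overline M^{\,s}]_{cg}\leq\nu_g/\nu_c$.

If group $g$ is not incident to a bridge, then $\bar b_g/\bar a_g=s_{g-1}/s_{g+1}$. Suppose that a bridge joins groups $g$ and $g+1$, and put $m=s_{g-1}+1$. The node in group $g$ has out-degree $m+1$ with probability $1-\delta$, and $m$ otherwise. Hence
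\[
\bar a_g=\frac{1-\delta}{m+1},\qquad\bar b_g=s_{g-1}\left(\frac{1-\delta}{m+1}+\frac\delta m\right)=\frac{s_{g-1}}{m+1}\left(1+\frac\delta m\right).
\]
Using $s_g=s_{g+1}=1$ and the analogous computation for group $g+1$, we get
\begin{equation}\label{eqn:pump}
\frac{\bar b_g}{\bar a_g}=\frac{s_{g-1}}{s_{g+1}}\cdot\frac{1+\delta/(s_{g-1}+1)}{1-\delta},\qquad
\frac{\bar b_{g+1}}{\bar a_{g+1}}=\frac{s_g}{s_{g+2}}\cdot\frac{1-\delta}{1+\delta/(s_{g+2}+1)}.
\end{equation}
Each of the $L-1$ bridges to the right of the center has $s_{g-1}=2k$ and $s_{g+2}=k$. For such a bridge, the two factors in~\eqref{eqn:pump} that involve $\delta$ multiply to $1/\rho$, where
\[
\rho=\frac{1+\delta/(k+1)}{1+\delta/(2k+1)}.
\]
The ratios of group sizes telescope, and so
\[
\frac{\nu_{N-1}}{\nu_c}=\prod_{g=c+1}^{N-1}\frac{\bar b_g}{\bar a_g}=\frac{s_cs_{c+1}}{s_{N-1}s_N}\,\rho^{1-L}\leq\frac12\rho^{1-L}.
\]
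The mirror-image computation gives $\nu_1/\nu_c\leq\frac12\rho^{1-L}$. It remains to note that
\[
\ln\rho\geq1-\frac1\rho=\frac{\delta k}{(2k+1)(k+1+\delta)}\geq\frac{\delta}{9k},\qquad L-1\geq\frac n{10k}-2.
\]
Therefore $\rho^{1-L}\leq\exp(2/9)\exp(-\delta n/(90k^2))$. The result follows from $\exp(2/9)<3/2$ and $k\leq D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slow}]
Fix $t$ and condition on all the links. Let $J_0=c,J_1,\ldots,J_t$ be the Markov chain whose step from $J_s$ to $J_{s+1}$ has transition matrix $\widetilde M(t-1-s)$, and write $\widetilde\Ex$ for expectation over this chain alone. Let $V$ be the number of indices $s<t$ with $J_s\in\{1,N-1\}$.

By Lemma~\ref{lem:dual}, the first and last rows of $M(s)$ are entrywise at least $n^{-2}$ times those of $\widetilde M(s)$, and the other rows agree. Expanding $F_c(t)$ as a sum over paths and applying Jensen's inequality, we obtain
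\[
1\geq F_c(t)\geq\widetilde\Ex\left[n^{-2V}\right]\geq\exp\left(-2\ln(n)\,\widetilde\Ex[V]\right).
\]
Since the $\widetilde M(s)$ are i.i.d., averaging over the links gives $\Pr(J_s=g)=[\overline M^{\,s}]_{cg}$. Lemma~\ref{lem:drift} now yields
\begin{equation}\label{eqn:logF}
\Ex[-\ln F_c(t)]\leq\gamma^+t.
\end{equation}
Together with Lemma~\ref{lem:order}, this proves~(i). As $-\ln F_c(t)\geq0$ and $\ln3>1$, Markov's inequality gives $\Pr(F_c(t)<1/3)\leq\gamma^+t$, which proves~(ii).

For~(iii), Lemmas~\ref{lem:order} and~\ref{lem:dual} give
\[
nz_1(t)\geq\max_gF_g(t)=\|M(t-1:0)\|_\infty\geq F_c(t).
\]
By Lemma~\ref{lem:FK} and~\eqref{eqn:logF}, the sequence $\frac1t\ln\|M(t-1:0)\|_\infty$ converges almost surely to a constant that is at least $-\gamma^+$.
\end{proof}

\begin{remark}
Take $R_{ij}(t)=R_{ji}(t)$. Then $\xi(t+1)=W(t)'\xi(t)$ is the equal-neighbor consensus iteration on i.i.d.\ undirected graphs. If $\xi(0)$ is the indicator of the first $c$ groups, reversing the order of the matrices shows that $\xi_1(t)-\xi_n(t)$ has the law of $F_c(t)$. It is therefore at least $1/3$ with probability at least $1-\gamma^+t$. Thus the polynomial bound of~\cite{OT} for constant degrees does not extend to degrees that are constant only in distribution, even with independent edges.
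\end{remark}

\section{The Mean Dynamics}\label{sec:mean}
We now show that the concentration of mass behind Theorem~\ref{thm:slow} is, up to the constant in the exponent, the largest that Assumption~\ref{assum:P} permits. Put
\begin{equation}\label{eqn:eta}
\eta=\delta\min\left\{\frac12,\frac4D\right\}.
\end{equation}
The first step compares the mean matrix $Q$ with a column scaling of $P$.

\begin{lemma}\label{lem:mean}
Under Assumption~\ref{assum:P}, there are numbers $h_j\in[\frac1n,\frac12]$ and $\eta_{ij}\in[0,\eta]$ such that $Q_{ij}=P_{ij}h_j/(1+\eta_{ij})$ for every edge $j\to i$.
\end{lemma}
\begin{proof}
We omit the time index. For an edge $j\to i$ we have $Q_{ij}=P_{ij}h_{ij}$, where
\[
h_{ij}=\Ex\Bigl[\frac1{2+\sum_{l\neq i,j}R_{lj}}\Bigr]\in\Bigl[\frac1n,\frac12\Bigr].
\]
Let $h_j$ be the largest $h_{ij}$ over the edges leaving $j$. It suffices to prove $h_{ij}\leq(1+\eta)h_{kj}$ for any two distinct edges $j\to i$ and $j\to k$. Let
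\[
S=\sum_{l\neq i,j,k}R_{lj},\qquad\alpha=\Ex\Bigl[\frac1{(2+S)(3+S)}\Bigr].
\]
Conditioning on $R_{kj}$ gives $h_{ij}=\Ex[1/(2+S)]-P_{kj}\alpha$, and likewise with $i$ and $k$ exchanged. Hence
\[
h_{ij}-h_{kj}=(P_{ij}-P_{kj})\alpha\leq\delta\alpha.
\]
Since $h_{kj}\geq\Ex[1/(3+S)]\geq2\alpha$, we have $\alpha/h_{kj}\leq1/2$, which settles the case $D\leq8$.

For $D>8$, let $\mu=\Ex[S]\geq D-3$. Jensen's inequality gives $h_{kj}\geq1/(3+\mu)$. Since $S$ is a sum of independent Bernoulli variables,
\[
\alpha=\int_0^1r(1-r)\,\Ex[r^S]\,dr\leq\int_0^1(1-r)\exp(-\mu(1-r))\,dr\leq\frac1{\mu^2}.
\]
Thus $\alpha/h_{kj}\leq(3+\mu)/\mu^2\leq D/(D-3)^2\leq4/D$.
\end{proof}

Relative errors of size $\eta$ in the transition probabilities of a general chain can change its stationary probabilities by a factor $\exp(O(\eta n))$~\cite{OCinneide}. Part~(i) below is a bound of this kind, and would lead to the exponent $\delta n/D$. Part~(ii) supplies the second factor of $D$. It needs no assumption on the sizes of cuts, which may consist of a single link.

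\begin{proposition}\label{prop:range}
Let $P$ be an irreducible balanced probability matrix with $d_j\geq D$ for all $j$, and let $\eta\geq0$ be arbitrary. Suppose that $u\in\real^n$ is positive and that, for some $\eta_{ij}\in[0,\eta]$, the edge weights $P_{ij}u_j/(1+\eta_{ij})$ form a circulation. Let $\Lambda=\ln(u_{\max}/u_{\min})$. Then,
\begin{enumerate}[(i)]
\item $\Lambda\leq\eta n$;
\item if $\eta\leq1/14$, then $\Lambda\leq32\eta n/D$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\theta>0$ differ from all entries of $u$. Call an edge $j\to i$ \emph{descending} if $u_j>\theta>u_i$ and \emph{ascending} if $u_j<\theta<u_i$. Applying both circulations to the set $\{j:u_j>\theta\}$ gives
\begin{equation}\label{eqn:twocuts}
\sum_{\rm desc}P_{ij}=\sum_{\rm asc}P_{ij},\qquad
\frac1{1+\eta}\sum_{\rm desc}P_{ij}u_j\leq\sum_{\rm asc}P_{ij}u_j.
\end{equation}
If $\theta$ lies between two consecutive values $u^-<u^+$ of $u$, these sums are nonzero by irreducibility, and~\eqref{eqn:twocuts} forces $u^+\leq(1+\eta)u^-$. This proves~(i).

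For~(ii) we may assume $\eta>0$. Write $u_j=\theta+|u_j-\theta|$ on descending edges and $u_j=\theta-|u_j-\theta|$ on ascending edges. Then~\eqref{eqn:twocuts} gives
\[
\sum_{\rm desc}P_{ij}|u_j-\theta|+(1+\eta)\sum_{\rm asc}P_{ij}|u_j-\theta|\leq\eta\theta\sum_{\rm asc}P_{ij},
\]
and consequently
\begin{equation}\label{eqn:cut}
\sum_{\text{desc or asc}}P_{ij}\left(|u_j-\theta|-\frac{\eta\theta}2\right)\leq0.
\end{equation}
We use~\eqref{eqn:cut} to prove the following claim: \emph{for every $\theta_0\in[u_{\min},u_{\max}]$, more than $D/2$ nodes $j$ satisfy $|u_j-\theta_0|<7\eta\theta_0$.}

Rescale $u$ so that $\theta_0=1$. Call a node $j$ \emph{near} if $|u_j-1|<7\eta$ and \emph{far} otherwise, and suppose that at most $D/2$ nodes are near. Let $U=[1-2\eta,1+2\eta]$, and let
\[
r_j=\max\{0,\,2\eta-|u_j-1|\}
\]
be the depth of $u_j$ inside $U$. For an edge $j\to i$, let $U_{ij}$ be the part of $U$ between $u_i$ and $u_j$, let $\ell_{ij}$ be its length, and define
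\[
T_{ij}=\int_{U_{ij}}\bigl(|u_j-\theta|-\eta\bigr)\,d\theta.
\]
Since $\theta\leq2$ on $U$, integrating~\eqref{eqn:cut} over $U$ gives
\begin{equation}\label{eqn:sumT}
\sum_{j\to i}P_{ij}T_{ij}\leq0.
\end{equation}

We bound $T_{ij}$ from below in three ways. First, $U_{ij}$ lies on one side of $u_j$, so
\begin{equation}\label{eqn:T1}
T_{ij}\geq\ell_{ij}\left(\ell_{ij}/2-\eta\right).
\end{equation}
Second, every edge satisfies
\begin{equation}\label{eqn:T2}
T_{ij}\geq-\eta(r_i+r_j).
\end{equation}
For $\ell_{ij}\geq2\eta$ this follows from~\eqref{eqn:T1}. For $\ell_{ij}<2\eta$ it suffices to show that $\ell_{ij}\leq r_i+r_j$. If $u_i$ and $u_j$ are on the same side of $1$, then $\ell_{ij}=|r_i-r_j|$. Otherwise $\ell_{ij}=4\eta-r_i-r_j$, and so $r_i+r_j>2\eta>\ell_{ij}$. Third, if $j$ is far, then $|u_j-\theta|\geq5\eta$ on $U$ and $\ell_{ij}\geq r_i$, so that
\begin{equation}\label{eqn:T3}
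T_{ij}\geq4\eta r_i.
\end{equation}

The edges entering a node $i$ have total weight $d_i-1$, as do the edges leaving it. If $r_i>0$, then $i$ is near, and the edges entering $i$ from the other near nodes have total weight at most $D/2-1$. The edges entering $i$ from far nodes thus have total weight at least $d_i-D/2\geq d_i/2$. Using~\eqref{eqn:T3} for edges that start at far nodes and~\eqref{eqn:T2} for the rest, we find
\[
\sum_{j\to i}P_{ij}T_{ij}\geq\sum_{i=1}^nr_i\left(4\eta\cdot\frac{d_i}2-2\eta(d_i-1)\right)=2\eta\sum_{i=1}^nr_i.
\]
By~\eqref{eqn:sumT}, all the $r_i$ vanish, and then all $T_{ij}\geq0$ by~\eqref{eqn:T2}. No entry of $u$ lies in the interior of $U$, although $u_{\min}\leq1\leq u_{\max}$. By irreducibility, some edge has $U_{ij}=U$. For this edge $T_{ij}>0$ by~\eqref{eqn:T1}, contradicting~\eqref{eqn:sumT}. The claim is proved.

Apply the claim at the points $\theta_0=u_{\min}\exp(16\eta l)$ for the integers $0\leq l\leq\Lambda/(16\eta)$. For $7\eta\leq1/2$, convexity gives
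\[
\ln\frac{1+7\eta}{1-7\eta}\leq14\eta\ln3<16\eta,
\]
so the corresponding sets of nodes are disjoint. There are more than $\Lambda/(16\eta)$ such sets, each with more than $D/2$ elements. Hence $\Lambda D/(32\eta)\leq n$.
\end{proof}

\begin{corollary}\label{cor:pi}
Under Assumption~\ref{assum:P}, the stochastic vector $\pi$ with $Q\pi=\pi$ satisfies
\[
\pi_{\min}\geq\frac2{n^2}\exp(-\Lambda_0),\qquad\text{where }\ \Lambda_0=\delta n\min\left\{\frac12,\frac{224}{D^2}\right\}.
\]
\end{corollary}
\begin{proof}
The edge weights $Q_{ij}\pi_j$ form a circulation. By Lemma~\ref{lem:mean}, Proposition~\ref{prop:range} applies to $u_j=h_j\pi_j$ with $\eta$ as in~\eqref{eqn:eta}. Part~(i) gives $\Lambda\leq\delta n/2$. If $\eta\leq1/14$, part~(ii) gives $\Lambda\leq128\delta n/D^2$. If $\eta>1/14$, then $D<56$, and part~(i) gives $\Lambda\leq4\delta n/D\leq224\delta n/D^2$. Thus $\Lambda\leq\Lambda_0$. Finally, $\pi_{\min}\geq2u_{\min}$ and $u_{\max}\geq\pi_{\max}/n\geq n^{-2}$.
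\end{proof}

\section{Convergence of Push-Sum}\label{sec:rate}
The following theorem is the converse of Theorem~\ref{thm:slow}.

\begin{theorem}\label{thm:fast}
Let $P$ satisfy Assumption~\ref{assum:P}, and put
\[
\gamma^-=\frac{\eps^2}{8n^9}\exp\left(-\delta n\min\left\{\frac12,\frac{224}{D^2}\right\}\right).
\]
Then $\gamma(P)\geq\gamma^-$. Moreover, for all $x(0)\in\real^n$, $i\in[n]$, and $t\geq0$, the algorithm~\eqref{eqn:pushsum} satisfies
\begin{equation}\label{eqn:upper}
\Ex[\ln|z_i(t)-\bar x|]\leq\ln(4\|x(0)\|_1)+\frac{n\ln n}\eps-\gamma^-t.
\end{equation}
\end{theorem}

We pass from the mean dynamics to sample paths by a standard coupling argument.

\begin{lemma}\label{lem:coupling}
Let $P$ be an irreducible probability matrix with nonzero entries at least $\eps$, and let $\pi$ be the stochastic vector with $Q\pi=\pi$. Then both conclusions of Theorem~\ref{thm:fast} hold with $\gamma^-$ replaced by
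\[
\gamma_*=\frac{\eps^2\pi_{\min}}{8n^6\ln(4/\pi_{\min})}.
\]
\end{lemma}
\begin{proof}
Given $\{W(t)\}$, start two particles at nodes $a$ and $b$. At time $t$, a particle at $j$ moves to $i$ with probability $W_{ij}(t)$. The particles move independently until they meet, and together afterwards. If $T$ is the meeting time, the coupling inequality gives
\[
\Ex\|W(t-1:0)(e_a-e_b)\|_1\leq2\Pr(T>t).
\]

After averaging over the links, the pair of positions is a homogeneous Markov chain. Call two nodes \emph{close} if they coincide or are joined by an edge in at least one direction. Columns of $W(t)$ indexed by two nodes that are not close are independent. Until they are first close, the particles therefore move as two independent chains with matrix $Q$. Let
\[
t_1=\left\lceil\frac{n^3}{\eps\pi_{\min}}\ln\frac4{\pi_{\min}}\right\rceil.
\]
By Lemma~\ref{lem:mix}, the particles are close at some time up to $t_1$ with probability at least $1/(4n)$. If they occupy the ends of an edge $j\to i$, that edge is available with probability at least $\eps$. Given this, both are at $i$ after the next step with probability at least $n^{-2}$. From any starting pair, then,
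\[
\Pr(T\leq t_1+1)\geq\beta,\qquad\text{where }\ \beta=\frac\eps{4n^3}.
\]
Since $\beta/(t_1+1)\geq\gamma_*$ and $\beta\leq1/2$, we get $\Pr(T>t)\leq(1-\beta)^{\lfloor t/(t_1+1)\rfloor}\leq2\exp(-\gamma_*t)$.

Let $w(t)=x(t)-\bar xy(t)$. Then $w(t)=W(t-1:0)w(0)$ and $w(0)=\frac1n\sum_{a,b}x_a(0)(e_a-e_b)$, so
\begin{equation}\label{eqn:w}
\Ex\|w(t)\|_1\leq4\|x(0)\|_1\exp(-\gamma_*t).
\end{equation}
By Lemma~\ref{lem:y},
\begin{equation}\label{eqn:zw}
\ln|z_i(t)-\bar x|\leq\ln\|w(t)\|_1+\sigma_i(t)\ln n,
\end{equation}
where each $\sigma_i(t)$ is stochastically dominated by one random variable $Z$ with $\Ex[Z]\leq n/\eps$. Taking expectations and applying Jensen's inequality gives~\eqref{eqn:upper} with rate $\gamma_*$.

For any $\kappa>0$, the probabilities $\Pr(\sigma_i(t)>\kappa t)\leq\Pr(Z>\kappa t)$ are summable in $t$. By~\eqref{eqn:w}, so are the probabilities $\Pr(\|w(t)\|_1>\exp((\kappa-\gamma_*)t))$. The Borel--Cantelli lemma and~\eqref{eqn:zw} give $\gamma(P)\geq\gamma_*$.
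\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
By Corollary~\ref{cor:pi}, we have $\pi_{\min}\geq2n^{-2}\exp(-\Lambda_0)$, and hence
\[
\ln(4/\pi_{\min})\leq\frac n2+\ln(2n^2)\leq2n.
\]
Therefore $\gamma_*\geq\eps^2\exp(-\Lambda_0)/(8n^9)=\gamma^-$, and Lemma~\ref{lem:coupling} completes the proof.
\end{proof}

Taking $\delta=1-\eps$ in Theorems~\ref{thm:slow} and~\ref{thm:fast} gives the worst-case rate in terms of the parameter used in~\cite{RGLT}.

\begin{corollary}\label{cor:threshold}
Let $0<\eps<1$ and $1\leq D\leq n/10$. Let $\Gamma$ be the infimum of $\gamma(P)$ over the irreducible balanced probability matrices of order $n$ with nonzero entries at least $\eps$ and expected out-degrees at least $D$. Then
\[
\frac{\eps^2}{8n^9}\exp\left(-\frac{224(1-\eps)n}{D^2}\right)\leq\Gamma\leq3\ln(n)\exp\left(-\frac{(1-\eps)n}{90D^2}\right).
\]
In particular, for fixed $\eps$ and $D=D(n)$, the quantity $1/\Gamma$ is bounded by a polynomial in $n$ if and only if $D=\Omega(\sqrt{n/\ln n})$. The same statements hold when the infimum is restricted to symmetric matrices.
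\end{corollary}

\begin{remark}
Improving links can slow push-sum down exponentially. Fix $\delta\in(0,1)$ and take the graph of maximum degree three from Theorem~\ref{thm:slow} with $D=1$. If every link has probability $1-\delta$, Theorem~\ref{thm:fast} applies with zero spread and gives a rate of at least $(1-\delta)^2/(8n^9)$. Making all links except the bridges perfect lowers the rate to at most $3\ln(n)\exp(-\delta n/90)$. Making the bridges perfect too raises it to at least $1/(8n^9)$.
\end{remark}

\begin{remark}
Degree three cannot be lowered to two. Suppose that $P$ is symmetric and its graph is a path or a cycle. Let the links at node $j$ have probabilities $p$ and $q$, with $q=0$ at an endpoint. Along the link of probability $p$ we have $Q_{ij}=p(3-q)/6$. Thus $Q$ is reversible with $\pi_j$ proportional to $1/((3-p)(3-q))$, and $\pi_{\min}\geq4/(9n)$. By Lemma~\ref{lem:coupling}, $1/\gamma(P)$ is at most polynomial in $n$ and $1/\eps$.
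\end{remark}

\section{Conclusion}\label{sec:conclusion}
For time-invariant, irreducible, balanced link probabilities and fixed $\eps<1$, the doubly exponentially small rate of~\cite{RGLT} can be improved to $\exp(-O(n))$ and no further. This remains true for symmetric probabilities on undirected graphs of maximum degree three. A lower bound $D\leq n/10$ on the expected out-degrees changes the exponent to order $(1-\eps)n/D^2$, up to polynomial factors in the rate. We have not optimized these factors or the constants $1/90$ and $224$, and the best constant in the exponent remains open. Theorem~\ref{thm:slow} also constrains any bound for time-varying probability matrices, but Theorem~\ref{thm:fast} does not cover them. It would be interesting to find the corresponding degree threshold for symmetric time-varying probabilities.

\section{Appendix}

\begin{lemmaappendix}[Furstenberg and Kesten~\cite{FK}]\label{lem:FK}
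Let $\{A(t)\}$ be i.i.d.\ square matrices with uniformly bounded entries. Then $\frac1t\ln\|A(t-1:0)\|_\infty$ converges almost surely to $\lim_{t\to\infty}\frac1t\Ex[\ln\|A(t-1:0)\|_\infty]$, and this limit exists in $[-\infty,\infty)$.
\end{lemmaappendix}

The next lemma follows from the usual variance contraction for nonreversible chains; see~\cite{Fill}.

\begin{lemmaappendix}\label{lem:mix}
In the setting of Lemma~\ref{lem:coupling}, let $\lambda=\eps\pi_{\min}/n^3$. For all $a,b\in[n]$ and $t\geq\lambda^{-1}\ln(4/\pi_{\min})$,
\[
\sum_{i=1}^n[Q^t]_{ia}[Q^t]_{ib}\geq\frac1{4n}.
\]
\end{lemmaappendix}
\begin{proof}
The matrix $K$ with entries $K_{ij}=Q_{ij}\pi_j/\pi_i$ is row-stochastic and satisfies $\pi'K=\pi'$. We have $Q_{ii}\geq1/n$, and $Q_{ij}\geq\eps/n$ on edges. Hence, for every $f\in\real^n$,
\begin{align*}
\Var_\pi(f)-\Var_\pi(Kf)&=\sum_i\pi_i\sum_{j<l}K_{ij}K_{il}(f_j-f_l)^2\\
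&\geq\sum_{j\to i}Q_{ii}Q_{ij}\pi_j(f_i-f_j)^2\geq\frac{\eps\pi_{\min}}{n^2}\sum_{j\to i}(f_i-f_j)^2.
\end{align*}
By the Cauchy--Schwarz inequality along a simple path from a maximizer to a minimizer of $f$, the last sum is at least $(f_{\max}-f_{\min})^2/n\geq\Var_\pi(f)/n$. Thus $\Var_\pi(Kf)\leq(1-\lambda)\Var_\pi(f)$.

For $f=e_a/\pi_a$ we have $[K^tf]_i=[Q^t]_{ia}/\pi_i$ and $\Var_\pi(f)\leq1/\pi_{\min}$. It follows that
\[
\|Q^te_a-\pi\|_1^2\leq\Var_\pi(K^tf)\leq\frac{\exp(-\lambda t)}{\pi_{\min}}\leq\frac14,
\]
and likewise for $b$. The numbers $m_i=\min\{[Q^t]_{ia},[Q^t]_{ib}\}$ therefore sum to at least $1/2$, and so $\sum_im_i^2\geq1/(4n)$.
\end{proof}

The last lemma adapts the backward-in-time argument of~\cite[Lemma~4]{RGLT}, waiting for one link at a time instead of a whole strongly connected graph.

\begin{lemmaappendix}\label{lem:y}
In the setting of Lemma~\ref{lem:coupling}, let $Z$ be the number of independent trials with success probability $\eps$ needed to obtain $n-1$ successes, so that $\Ex[Z]=(n-1)/\eps$. For all $i$ and $t$ there is a random variable $\sigma_i(t)$, stochastically dominated by $Z$, such that $y_i(t)\geq n^{-\sigma_i(t)}$.
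\end{lemmaappendix}
\begin{proof}
For $0\leq r\leq t$, let $S_r=\{j:[W(t-1:t-r)]_{ij}>0\}$. Then $S_0=\{i\}$, and $S_r\subseteq S_{r+1}$ because the diagonals are positive. If $r<t$ and $S_r\neq[n]$, some edge of $P$ enters $S_r$ from outside. Conditionally on $W(t-1),\ldots,W(t-r)$, this edge is available at time $t-r-1$ with probability at least $\eps$, in which case $S_{r+1}\neq S_r$.

Let $\sigma=\sigma_i(t)$ be the first $r$ with $S_r=[n]$, or $t$ if there is none. By the preceding observation, $\sigma$ is stochastically dominated by $Z$. Every positive entry of $W(t-1:t-\sigma)$ is at least $n^{-\sigma}$. If $S_\sigma=[n]$, then $y_i(t)\geq n^{-\sigma}\sum_jy_j(t-\sigma)\geq n^{-\sigma}$. Otherwise $\sigma=t$ and $y_i(t)\geq n^{-t}y_i(0)=n^{-\sigma}$.
\end{proof}

\end{document}
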